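# Sign Descent and Muon Provably Limit the Gains of Correlated Noise in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise helps differentially private (DP) learning because later noise cancels earlier noise. On a quadratic objective with Hessian $H$, this lowers the stationary error at learning rate $\eta$ from order $\eta d$ to nearly $\eta^2\operatorname{Tr}H$. We show that this improvement does not extend to optimizers that take the sign or the polar factor of the noisy gradient. For sign descent, every noise matrix incurs error $\Omega(\eta d)$. As $\eta\to0$, no Toeplitz correlation beats independent noise by more than a factor $\pi/(\pi-2)$. With a momentum window of $m$ steps, we determine the best coefficient of $\eta d$ in this limit up to logarithmic factors. It is $m^{-9/5}$ for Signum and $m^{-2}$ for Muon on large square matrices. The noise that is near-optimal for linear updates does no better than about $m^{-1}$. The optimal rates are attained by adding more noise, in the form of a dither that repeats with alternating sign.

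## 1 Introduction

DP-SGD (Abadi et al., 2016) perturbs each gradient with independent Gaussian noise. DP-FTRL (Kairouz et al., 2021; Denisov et al., 2022) correlates the noise across iterations.

Choquette-Choo et al. (2024) quantified the difference for linear regression. Independent noise causes an asymptotic suboptimality of order $\eta d$. Their $\nu$-DP-FTRL attains $\eta^2\operatorname{Tr}H$ up to logarithmic factors, which they show is optimal among Toeplitz correlations. The gain comes from flat directions, where the gradient is too weak to remove past noise but anti-correlated noise can still cancel it.

The privacy guarantee allows the noisy gradients to be passed to any optimizer, including Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024). The utility analysis needs the update to be linear. Can the separation be **extended to these optimizers**, perhaps with different noise? If not, **how much can correlation still gain**?

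We answer the first question negatively, and the second with matching upper and lower bounds.

### 1.1 Problem Setup and Background

We minimize $F(\theta)=\frac12\|\theta-\theta_\star\|_H^2$ over $\mathbb R^d$, where $H\succ0$. Gradients are exact, so all of the error is due to privacy. This is mean estimation with loss $-\langle z,\theta\rangle$ and regularizer $\frac12\|\theta\|_H^2$, on a stream of copies of $z=H\theta_\star$. Nothing is clipped if $\|z\|_2$ is at most the clip norm $G$. We translate so that $\theta_\star=0$.

**Noise:** A *noise matrix* is an infinite, invertible, lower-triangular matrix $\mathbf B$ with finite sensitivity $\gamma=\sup_t\|\mathbf B^{-1}e_t\|_2$. Set
$$s^2=\frac{G^2}{2\rho},\qquad \tilde w_t=s\gamma\sum_{\tau\le t}\mathbf B_{t,\tau}w_\tau,\qquad w_\tau\sim\mathcal N(0,I_d)\ \text{i.i.d.}$$
Adding $\tilde w_t$ to adaptively chosen clipped gradients satisfies $\rho$-zCDP (Denisov et al., 2022).

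**Optimizers:** Fix a momentum window $m\ge1$ and let $b=1-1/m$. From a fixed $\theta_0$, we run
$$v_t=b\,v_{t-1}+(1-b)(H\theta_t+\tilde w_t),\qquad \theta_{t+1}=\theta_t-\eta\,\alpha_t\,\psi(v_t).\tag{1}$$
*Signum* takes $\psi$ to be the coordinatewise sign, and *sign descent* is the case $m=1$. *Muon* views $v$ as an $n\times n$ matrix, with $d=n^2$, and takes $\psi(v)=\sqrt n\operatorname{polar}(v)$, where $\operatorname{polar}(U\Sigma V^\top)=UV^\top$.

Both maps are odd, scale-invariant gradients of norms. Almost everywhere, they are continuous and satisfy $\|\psi\|_2^2=d$. Let $\zeta,\zeta'$ be standard Gaussian vectors with cross-covariance $rI$. The Hermite expansion of $\psi$, together with its symmetry under sign flips and permutations, gives
$$\mathbb E[\psi(\zeta)\psi(\zeta')^\top]=\sum_{k\text{ odd}}a_kr^k\,I,\qquad \mathbb E[\psi(\zeta)\zeta^\top]=\sqrt{a_1}\,I,\tag{2}$$
where the weights $a_k\ge0$ sum to one. For the sign, $\sum_ka_kr^k=\frac2\pi\arcsin r$.

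**Learning rate:** Write $v_t=\mu_t+\xi_t$, where $\mu_t$ is the momentum average of the gradients and $\xi_t\sim\mathcal N(0,\sigma_t^2I)$ is that of the noise. We set $\alpha_t=\sigma_t/\sqrt{a_1}$. Then $\mathbb E[\alpha_t\psi(\xi_t+\mu)]=\mu+o(\|\mu\|)$. Thus all noise matrices are compared at the local convergence rate of SGD with learning rate $\eta$.

**Toeplitz noise:** Suppose $\mathbf B_{t,\tau}=\beta_{t-\tau}$ with $\beta\in\ell^2$, and write $B(z)=\sum_t\beta_tz^t$. We then run the noise from time $-\infty$. This only adds independent noise, and it makes $\xi_t$ stationary, so $\sigma_t=\sigma$ and $\alpha_t=\alpha$. The noise of $\nu$-DP-FTRL is $B(z)=(1-(1-\nu)z)^{1/2}$ with $0<\nu\le1$. The case $\nu=1$ is independent noise.

We define the **asymptotic suboptimality** and the **noise floor** as
$$F_\infty=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EF(\theta_t),\qquad \mathcal E(\beta)=\liminf_{\eta\to0}\frac{F_\infty}{\eta d}.$$
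We average over time because sign descent has period two on a lattice. By scaling, $\eta\,\mathcal E(\beta)$ is also the loss per direction when $\eta$ is fixed and $H$ is scaled to zero.

**Notation:** We write $\int h=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$ and use $*$ for circular convolution under this measure. We put $\ell=\log(em)$. Constants are absolute, except in Appendix A.

### 1.2 Motivation

**Beyond linear updates:** Existing analyses of noise cancellation treat updates that are linear in the noisy gradient (Koloskova et al., 2023; Choquette-Choo et al., 2024; Belay et al., 2026; Gupta and Viswanadha, 2026). Ganesh et al. (2025) compare ways of combining adaptive optimizers with correlated noise. Private sign descent (Compagnoni et al., 2026) and private Muon (Kim and Fan, 2026) have been analyzed with independent noise. We know of no earlier lower bound for these optimizers that covers all noise correlations.

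**Nonlinear functions of Gaussian noise:** It is classical that taking signs spreads the spectrum of a Gaussian process (Van Vleck and Middleton, 1966). Ma and Torquato (2017) observed that thresholding restores large-scale fluctuations that a Gaussian field had suppressed. These facts give no uniform lower bound, since the signs of $\xi_t=(-1)^t\xi_0$ cancel perfectly. In the other direction, a dither can make a relay behave linearly (Zames and Shneydor, 1976).

**Our approach:** Privacy prevents any noise term from being predicted from the others. We turn this into a lower bound on every nonlinear Hermite component of the update. Our upper bound combines dithering with antithetic sampling (Hammersley and Morton, 1956).

### 1.3 Our Contributions

**No separation for sign descent:** Every noise matrix, Toeplitz or not, has error $\Omega(\eta ds^2)$ at every learning rate and for every diagonal Hessian (§2.2). The noise floor improves on that of independent noise by a factor of less than $2.76$ (§2.1).

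**The optimal dependence on momentum:** The best noise floor of Signum is $\tilde\Theta(m^{-9/5})$. The noise of $\nu$-DP-FTRL misses it by a polynomial factor for every $\nu$ (§2.3).

**Muon:** A floor also holds for Muon, and its optimal value for large $n$ is $\tilde\Theta(m^{-2})$ (§3).

*Table 1: The noise floor $\mathcal E$, in units of $s^2$. Tildes hide powers of $\log m$. The first row is the separation of Choquette-Choo et al. (2024).*

| Update | Independent noise | $\nu$-DP-FTRL, infimum over $\nu$ | Infimum over Toeplitz noise |
|---|---|---|---|
| Linear | $1/4$ | $0$ | $0$ |
| Sign descent | $\pi/8$ | $\ge(\pi-2)/8$ | $\ge(\pi-2)/8$ |
| Signum | $\Omega(1)$ | $\tilde\Omega(m^{-1})$ | $\tilde\Theta(m^{-9/5})$ |
| Muon, large $n$ | $\Omega(1)$ | $\tilde\Omega(m^{-1})$ | $\tilde\Theta(m^{-2})$ |

## 2 Analysis for Sign Updates

For Toeplitz noise, each coordinate of $\xi_t$ has spectral density
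$$S(\omega)=\frac{s^2\gamma^2|B(e^{i\omega})|^2}{m^2|1-be^{i\omega}|^2}=\sigma^2f(\omega),\qquad \int f=1.$$
Since $\gamma^2=\int|B|^{-2}$, the privacy calibration reads
$$\int\frac{1}{f(\omega)\,|1-be^{i\omega}|^2}=\frac1p,\qquad\text{where } p=\frac{s^2}{m^2\sigma^2}.\tag{3}$$
By (2), the process $\psi(\xi_t)$ has spectral density $\sum_ka_kf^{*k}$. Its behavior at frequency zero determines the floor.

**Proposition 2.1.** *Consider Signum or Muon with Toeplitz noise and any $H\succ0$. Let $f_k=\operatorname{ess\,liminf}_{\omega\to0}f^{*k}(\omega)$. Then*
$$\mathcal E(\beta)\ge\frac\Lambda4,\qquad\text{where }\Lambda=\frac{\sigma^2}{a_1}\sum_ka_kf_k.$$
*If $\xi_t$ is a finite moving average of $(w_t)$, then $F_\infty/(\eta d)\to\Lambda/4$ as $\eta\to0$.*

The proof is in Appendix A.

### 2.1 Conceptual Overview: Sign Descent without Momentum

A linear update has only the term $k=1$, which anti-correlation can make arbitrarily small. The terms with $k\ge3$ combine several frequencies, and (3) does not allow all of these to be weak.

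**Theorem 2.2.** *For sign descent, independent noise has $\mathcal E=\pi s^2/8$, and every Toeplitz noise has $\mathcal E\ge(\pi-2)s^2/8$.*

*Proof.* Independent noise has $f\equiv1$ and $\sigma=s$. Since $a_1=2/\pi$, we get $\Lambda=\pi s^2/2$.

In general, (3) with $b=0$ and Jensen's inequality give $p\le1$ and
$$f*f\ge\exp\Big(2\int\log f\Big)\ge p^2$$
everywhere. So $f*f$ is a mixture that puts weight $p^2$ on the uniform density. The uniform density is unchanged by convolution, so $f^{*(2j+1)}\ge1-(1-p^2)^j$. Summing against the coefficients of $\arcsin$ gives
$$\Lambda\ge\sigma^2\Big(\frac\pi2-\frac{\arccos p}{\sqrt{1-p^2}}\Big).$$
The function $\arccos p/\sqrt{1-p^2}=\int_0^\infty(\cosh x+p)^{-1}dx$ is convex. It equals $\pi/2$ at $p=0$ and $1$ at $p=1$. Hence $\Lambda\ge\sigma^2p(\pi/2-1)=(\pi/2-1)s^2$. ∎

Correlation does help by a constant factor. The choice $f=1-\frac23\cos\omega$ gives $\Lambda=\frac3{\sqrt5}(\frac\pi2-2\arcsin\frac13)s^2$. The best gain therefore lies between $1.31$ and $2.76$.

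### 2.2 A Lower Bound at Every Learning Rate

The floor holds the noise fixed as $\eta\to0$. The next result allows the noise to depend on $\eta$ and $H$, and it does not assume Toeplitz structure.

**Theorem 2.3.** *Consider Signum with any diagonal $H\succ0$, any $\eta>0$ and any noise matrix. Then*
$$\limsup_{t\to\infty}\mathbb EF(\theta_t)\ge c\,\frac{\eta\,d\,s^2}{m^2}.$$

We prove this in Appendix B.2.

**The ambient dimension returns:** Choquette-Choo et al. (2024) illustrate their separation with the eigenvalues $(1,1/d,\dots,1/d)$. There, linear updates with correlated noise have error $O(\eta^2s^2\log^2(d/\eta))$. Sign descent has error $\Omega(\eta ds^2)$ whatever the noise, which is the error of DP-SGD.

### 2.3 The Optimal Dependence on Momentum

Momentum lets the noise cancel for about $m$ steps before the sign is taken. Averaging independent noise over batches of size $m$ gives a floor of order $1/m$, with the learning rate measured per example. One might expect this to be the limit. Suitable correlated noise does polynomially better.

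**Theorem 2.4.** *Consider Signum with any $H\succ0$ and $m\ge1$.*

*(a) Every Toeplitz noise has $\mathcal E\ge c\,s^2m^{-9/5}$.*

*(b) Some $\beta$ with finitely many nonzero entries has $\mathcal E\le C\,s^2m^{-9/5}\ell^2$.*

*(c) For every $\nu$, the noise of $\nu$-DP-FTRL has $\mathcal E\ge c\,s^2/(m\ell)$. Independent noise has $\mathcal E\ge c\,s^2$.*

Parts (a) and (c) are proved in Appendix B.3, and part (b) in Appendix C.

**Where the exponent comes from:** The proof of (a) shows that
$$\Lambda\gtrsim\frac{s^2}{m^2}\max\{p^{-1/2},\,mp^2\}.\tag{4}$$
The first term comes from high Hermite degrees. It counts the signs flipped by the unpredictable part of the noise, and it grows with $\sigma$. The second term is the cubic distortion of the noise at frequencies below $1/m$, and it shrinks as $\sigma$ grows. The two balance at $p=m^{-2/5}$.

**More noise gives less error:** The construction in (b) adds a dither to the noise of $\nu$-DP-FTRL. After momentum averaging, the dither has about $m^{2/5}$ times the variance of that noise. It is white over short times, which suppresses the cubic distortion. It nearly repeats with the opposite sign after a fixed delay. Since $\psi$ is odd, its own contribution nearly cancels.

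## 3 Asymptotic Suboptimality for Muon

The polar factor is less sensitive to small perturbations than the sign. It is still sensitive enough to force a floor, because a square Gaussian matrix has singular values near zero.

**Theorem 3.1.** *Consider Muon on $n\times n$ matrices, with any $H\succ0$ and $m\ge1$.*

*(a) For every $n$, every noise matrix and every $T$,*
$$\mathbb E\Big\|\sum_{t<T}\alpha_t\psi(\xi_t)\Big\|_2^2\ge c\,\frac{T\,d\,s^2}{m^2}.$$

*(b) For every $n$, every Toeplitz noise has $\mathcal E\ge c\,s^2m^{-2}$. When $m=1$, independent noise has $\mathcal E\le3s^2/4$.*

*(c) For $n\ge n_0(m)$, some $\beta$ with finitely many nonzero entries has $\mathcal E\le C\,s^2m^{-2}\ell^3$, and the bounds of Theorem 2.4(c) hold.*

The proof is in Appendix D. Part (a) concerns the noise that accumulates when all gradients vanish. For linear updates, this prefix-sum error can be $O(ds^2\log^2T)$ (Fichtenberger et al., 2023). For Muon it always grows at least linearly in $T$.

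## 4 Conclusion

Sign and polar updates do not inherit the $\eta^2\operatorname{Tr}H$ error of correlated noise. The gain that remains is polynomial in the momentum window, and the noise designed for linear updates does not attain it.

Our sharp exponents concern noise that stays fixed as $\eta\to0$. If the noise may vary with $\eta$, our results place the exponent for Signum between $9/5$ and $2$, and for Muon they give only Theorem 3.1(a). We have not treated Adam, rectangular matrices or approximate polar factors, and we have not tested the dither empirically.

# Appendix

Let $\mathcal F_t$ be generated by $(w_\tau)_{\tau<t}$, so that $\theta_t$ and $\mu_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the noise $\xi_t$ is an isotropic Gaussian with standard deviation
$$s\gamma|\mathbf B_{t,t}|/m\ge s/m.\tag{5}$$
The inequality holds because $\gamma\ge|(\mathbf B^{-1})_{t,t}|$. In particular, $p_t:=s^2/(m^2\sigma_t^2)\le1$.

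We summarize the Hermite weights by
$$A_-(\varepsilon)=\sum_{k\ge3}a_k\min(1,k\varepsilon)^2,\qquad A_+(\varepsilon)=\sum_ka_k\min(1,k\varepsilon).$$
For the sign, $a_k\asymp k^{-3/2}$ for odd $k$. Hence $A_-(\varepsilon)\asymp A_+(\varepsilon)\asymp\sqrt\varepsilon$ on $(0,1]$.

## A The Small Learning Rate Limit

We prove Proposition 2.1 by an averaging argument of the kind used in stochastic approximation (Kushner and Yin, 2003). We give the details because $\psi$ is discontinuous and the noise may have long memory. In this appendix, constants may depend on everything except $\eta$, and $|\cdot|$ denotes the $H$-norm.

For a random sequence $X$, let
$$\|X\|_q=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E|X_t|^q\Big)^{1/q}.$$
Then $F_\infty=\frac12\|\theta\|_2^2$. Put $\Psi=\alpha\psi$, and let $\bar\theta$ be the stationary solution of
$$\bar\theta_{t+1}=(I-\eta H)\bar\theta_t-\eta\Psi(\xi_t).$$

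Let $\hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_t]$, and define
$$\phi(x)=\mathbb E\Psi(x+\xi_0-\hat\xi_0),\qquad \Phi(x)=\mathbb E\Psi(x+\xi_0).$$
By (5), both functions have bounded derivatives of every order. By (2), $\nabla\Phi(0)=I$. Every step of (1) has length $O(\eta)$, so $|\mu_t-H\theta_t|\le C\eta$ for all large $t$.

### A.1 Part 1: Linearization

**Lemma A.1.** *Let $(q,q')$ be $(2,3/2)$ or $(3,2)$. If $\|\theta\|_q=O(\sqrt\eta)$ along a sequence $\eta\to0$, then $\|\theta-\bar\theta\|_{q'}=o(\sqrt\eta)$ along that sequence.*

*Proof.* Let $\Delta_t=\Psi(\xi_t+\mu_t)-\Psi(\xi_t)$. Up to a decaying transient, $\bar\theta-\theta$ is the convolution of $\Delta_t-H\theta_t$ with the causal kernel $\eta(I-\eta H)^k$. This kernel has $\ell^1$ norm $O(1)$, $\ell^2$ norm $O(\sqrt\eta)$ and total variation $O(\eta)$.

Set $D_t=\nabla\phi(\hat\xi_t)$, and split $\Delta_t-H\theta_t=M_t+R_t+Y_t$, where
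$$M_t=\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_t],\qquad R_t=\phi(\hat\xi_t+\mu_t)-\phi(\hat\xi_t)-D_tH\theta_t,\qquad Y_t=(D_t-I)H\theta_t.$$

**The term $M$:** For each $\varepsilon>0$,
$$\|\Delta\|_2^2\le\mathbb E\sup_{|x|\le\varepsilon}|\Psi(\xi_0+x)-\Psi(\xi_0)|^2+C\|\mu\|_2^2/\varepsilon^2.$$
Since $\Psi$ is bounded and almost everywhere continuous, $\|M\|_2\le\|\Delta\|_2\to0$. The $M_t$ are orthogonal, so they contribute $o(\sqrt\eta)$.

**The term $R$:** Taylor's theorem gives
$$|R_t|\le C\eta+C\min(|\theta_t|,|\theta_t|^2)\le C\eta+C|\theta_t|^{q/q'}.$$
Since $q/q'>1$, we get $\|R\|_{q'}=o(\sqrt\eta)$.

**The term $Y$:** Fix an integer $N$, and replace $Y_t$ by its average over the last $N$ steps. By the total variation bound, this changes the convolution by $O(N\eta)\|Y\|_{q'}=o(\sqrt\eta)$.

Let $\bar D_t$ be the corresponding average of $D_t$. The averaged sequence equals $(\bar D_t-I)H\theta_t+O(N\eta)$. By Hölder's inequality, its norm is at most $C\|\bar D-I\|_6\|\theta\|_q+O(N\eta)$.

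The sequence $D_t$ is bounded, stationary and ergodic, has mean $I$, and does not depend on $\eta$. Thus $\|\bar D-I\|_6\to0$ as $N\to\infty$. Let $\eta\to0$ and then $N\to\infty$. ∎

### A.2 Part 2: The Lower Bound

It suffices to consider sequences $\eta\to0$ along which $\|\theta\|_2=O(\sqrt\eta)$. Let $Z_t$ be the projection of $\bar\theta_t$ onto polynomials of degree at most $K$ in the noise. Gaussian hypercontractivity (Janson, 1997) gives $\|Z\|_3\le C_K\|Z\|_2$. Since $\mathbb E\langle\bar\theta_t,Z_t\rangle_H=\|Z\|_2^2$,
$$\|Z\|_2^2\le\|\theta\|_2\|Z\|_2+\|\theta-\bar\theta\|_{3/2}\|Z\|_3.$$
Lemma A.1 now gives $\|\theta\|_2\ge\|Z\|_2-o(\sqrt\eta)$.

Let $\lambda_j$ be the eigenvalues of $H$, and let $P_r(\omega)=(1-r^2)/|e^{i\omega}-r|^2$ be the Poisson kernel. By (2),
$$\|Z\|_2^2=\sum_{j=1}^d\frac{\eta}{2-\eta\lambda_j}\cdot\frac{\sigma^2}{a_1}\sum_{k\le K}a_k\int P_{1-\eta\lambda_j}f^{*k}.\tag{6}$$
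The Poisson kernels concentrate at zero as $\eta\to0$. Letting $K\to\infty$ afterwards gives $\mathcal E\ge\Lambda/4$.

### A.3 Part 3: The Upper Bound

Suppose $\xi_t$ is independent of $\mathcal F_{t-N}$, and let $x=\theta_{t-N}$. Conditioning first on $\mathcal F_t$ and using that $\phi$ is Lipschitz,
$$\mathbb E[\Psi(\xi_t+\mu_t)\mid\mathcal F_{t-N}]=\Phi(Hx)+O(\eta).$$
The map $\Phi$ is the gradient of a convex function, with $\Phi(0)=0$ and $\nabla\Phi(0)=I$. Hence $\langle y,\Phi(y)\rangle\ge c\min(|y|,|y|^2)$. Expanding $|\cdot|^4$ around $x$ gives, for small $\eta$,
$$\begin{aligned}\mathbb E\big[|\theta_{t+1}|^4-|\theta_t|^4\mid\mathcal F_{t-N}\big]&\le-c\eta\min(|x|^3,|x|^4)+C\eta^2(|x|^3+|x|^2+\eta^2)\\&\le-c'\eta^{3/2}|x|^3+C'\eta^3.\end{aligned}$$
The second line uses $\min(|x|^3,|x|^4)\ge\sqrt\eta\,|x|^3-\eta^2$ and Young's inequality.

Summing over $t$ gives $\|\theta\|_3=O(\sqrt\eta)$. By Lemma A.1, $\|\theta-\bar\theta\|_2=o(\sqrt\eta)$. The spectral density of $\psi(\xi_t)$ is a trigonometric polynomial, so (6) with $K=\infty$ gives $\|\bar\theta\|_2^2/\eta\to d\Lambda/2$. This proves Proposition 2.1. ∎

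## B Proofs of the Lower Bounds

### B.1 Hadamard Powers of a Private Covariance

The following inequality is a relative of Oppenheim's (1930) determinant inequality. We write $R^{\circ k}$ for the entrywise power of $R$.

**Lemma B.1.** *Let $R\succ0$ have unit diagonal, and let $\iota_t=1/(R^{-1})_{t,t}$. For every $k\ge2$ and every vector $x$,*
$$x^\top R^{\circ k}x\ge\frac1{25}\sum_tx_t^2\min(1,k\iota_t)^2.$$

*Proof.* Write $R$ as the Gram matrix of unit vectors $u_t$. Then $\iota_t$ is the squared distance from $u_t$ to the span $W$ of the other vectors.

The matrix $R^{\circ j}$ is the Gram matrix of the tensors $u_t^{\otimes j}$. All of these except the $t$-th lie in $W^{\otimes j}$. The squared distance from $u_t^{\otimes j}$ to that space is
$$\iota_{t,j}:=1-(1-\iota_t)^j\ge(1-1/e)\min(1,j\iota_t).$$

Take $j=\lfloor k/2\rfloor\ge k/3$. Factor $R^{\circ j}=LL^\top$ with $L$ lower triangular, and $R^{\circ(k-j)}=UU^\top$ with $U$ upper triangular. The diagonal entries of $L$ and $U$ are distances to the spans of the earlier and the later tensors, respectively. So $L_{t,t}^2\ge\iota_{t,j}$ and $U_{t,t}^2\ge\iota_{t,k-j}\ge\iota_{t,j}$.

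The matrix $L^\top\operatorname{diag}(x)U$ is a product of upper triangular matrices. Keeping only its diagonal,
$$x^\top R^{\circ k}x=\|L^\top\operatorname{diag}(x)U\|_F^2\ge\sum_tx_t^2L_{t,t}^2U_{t,t}^2\ge\sum_tx_t^2\iota_{t,j}^2.\qquad∎$$

**Corollary B.2.** *For every noise matrix and all real $x_0,\dots,x_{T-1}$, each coordinate of $\sum_tx_t\psi(\xi_t)$ has variance at least $c\sum_tx_t^2A_-(p_t)$. For Toeplitz noise, $\Lambda\ge c\,\sigma^2A_-(p)$.*

*Proof.* Consider one coordinate of $(\xi_t)_{t<T}$, and restrict $\mathbf B$ to these times. The $t$-th diagonal entry of the precision matrix is at most
$$\frac{m^2}{s^2\gamma^2}\|\mathbf B^{-1}(e_t-be_{t+1})\|_2^2\le\frac{4m^2}{s^2},$$
where $e_T=0$. Independent noise from negative times only decreases the precision. So the correlation matrix $R$ has $\iota_t\ge p_t/4$. By (2), the variance in question is $\sum_ka_kx^\top R^{\circ k}x$, and Lemma B.1 applies.

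In the Toeplitz case, $R^{\circ k}$ has symbol $f^{*k}$. Lemma B.1 holds for every $T$, so $f^{*k}\ge c\min(1,kp)^2$ almost everywhere for $k\ge3$. ∎

### B.2 Proof of Theorem 2.3

Write $s_m=s/m$, and let $\tau_t=\eta\alpha_t\ge\eta\sigma_t$ be the step size. Suppose that
$$\limsup_t\mathbb EF(\theta_t)<\bar F:=\varepsilon\eta ds_m^2$$
for some $\varepsilon\le1/16$. We show that $\varepsilon\ge c$.

For all large $t$, the triangle inequality and convexity give
$$\tau_t^2\operatorname{Tr}H=\mathbb E\|\theta_{t+1}-\theta_t\|_H^2\le8\bar F,\qquad \sum_j\big(\lambda_j\mathbb E\theta_{t,j}^2+\lambda_j^{-1}\mathbb E\mu_{t,j}^2\big)\le4\bar F.\tag{7}$$

**Reduction to one coordinate:** At least $d/2$ coordinates have $\lambda_j\le2\operatorname{Tr}H/d$. Fix one, drop the index $j$, and set
$$h=\eta\lambda,\qquad x_t=\lambda\tau_t/s_m,\qquad y_t=\lambda\theta_t/s_m,\qquad z_t=\mu_t/s_m.$$
Then $x_t\sqrt{p_t}\ge h$, and (7) gives $x_t\le\sqrt h$. Thus $h\le x_t\le\sqrt h\le1$. The recursion becomes
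$$y_{t+1}=y_t-x_t\operatorname{sign}\xi_t-x_t\Delta_t,\qquad \Delta_t=\operatorname{sign}(\xi_t+\mu_t)-\operatorname{sign}\xi_t.$$
By (5), $\mathbb P(\Delta_t\ne0\mid\mathcal F_t)\le|z_t|/2$. Hence $|\mathbb E[\Delta_t\mid\mathcal F_t]|\le|z_t|$ and $\mathbb E\Delta_t^2\le2\mathbb E|z_t|$.

**Three blocks:** Cut time into consecutive blocks on which $\sum_tx_t\in[1,2]$. For three consecutive blocks, let
$$u^2=\sum_tx_t\,\mathbb E(y_t^2+z_t^2).$$
There are times $t_1$ in the first block and $t_2$ in the third with $\mathbb Ey_{t_1}^2\le u^2$ and $\mathbb Ey_{t_2}^2\le u^2$. Sum the recursion over $t_1\le t<t_2$.

- By Corollary B.2, $\sum x_t\operatorname{sign}\xi_t$ has variance at least $c\sum x_t^2\sqrt{p_t}\ge ch$.
- The predictable part of $\sum x_t\Delta_t$ has $L^2$ norm at most $\sum x_t(\mathbb Ez_t^2)^{1/2}\le\sqrt6\,u$.
- Its martingale part has variance at most $2\sum x_t^2\,\mathbb E|z_t|\le5u\sqrt h$.

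Therefore
$$\sqrt{ch}\le(2+\sqrt6)u+(5u\sqrt h)^{1/2},$$
which forces $u^2\ge c'h$.

**Summing over coordinates:** It follows that the long-run average of $\lambda\mathbb E\theta_t^2+\lambda^{-1}\mathbb E\mu_t^2$, weighted by $\tau_t$, has lower limit at least $c'\eta s_m^2/6$. The weights are the same for every coordinate. Summing over $d/2$ coordinates and comparing with (7) gives $\varepsilon\ge c'/48$. ∎

### B.3 Proof of Theorem 2.4(a) and (c)

**Lemma B.3.** *Every Toeplitz noise has $f_3\ge c\,mp^3$.*

*Proof.* On $J=[-1/m,1/m]$ we have $|1-be^{i\omega}|^2\le2/m^2$. So (3) gives $\int\mathbf 1_J/f\le2/(m^2p)$.

Let $x,y$ be independent and uniform on $J/3$, and fix $\omega\in J/3$. Each of $x$, $y$ and $\omega-x-y$ lies in $J$ and has density at most $3\pi m$ under the normalized measure. So $1/f$ has expectation at most $6\pi/(mp)$ at each of these three points.

For positive random variables, Jensen's inequality gives
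$$\mathbb E\prod_iX_i\ge\prod_ie^{\mathbb E\log X_i}\ge\prod_i(\mathbb EX_i^{-1})^{-1}.$$
Hence
$$f^{*3}(\omega)\ge\frac{\mathbb E[f(x)f(y)f(\omega-x-y)]}{(3\pi m)^2}\ge\frac{1}{(3\pi m)^2}\Big(\frac{mp}{6\pi}\Big)^3.\qquad∎$$

**Part (a):** Corollary B.2 and Lemma B.3 give $\Lambda\gtrsim\sigma^2\max\{\sqrt p,\,mp^3\}$, which is (4). The maximum in (4) is at least $(p^{-1/2})^{4/5}(mp^2)^{1/5}=m^{1/5}$. Apply Proposition 2.1.

**Part (c):** Uniformly in $\nu\in(0,1]$, we have $|1-(1-\nu)e^{i\omega}|\asymp\nu+|\omega|$. So the noise of $\nu$-DP-FTRL satisfies
$$\gamma^2\asymp\log\frac e\nu,\qquad S_\nu(\omega)\asymp s^2\gamma^2\frac{\nu+|\omega|}{(1+m|\omega|)^2},\qquad \int S_\nu\asymp\frac{s^2\gamma^2}{m^2}(m\nu+\ell).\tag{8}$$

Let $\chi=1+m\nu$. Then $S_\nu\gtrsim s^2\gamma^2\chi/m$ when $1/2\le m|\omega|\le2$. In $f^{*3}(\omega)$ with $m|\omega|\le1/4$, restrict two of the frequencies to $[\frac1{2m},\frac3{4m}]$. All three then lie in the range above, so
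$$\Lambda\ge a_3\sigma^2f_3\gtrsim\frac{a_3}{\sigma^4m^2}\Big(\frac{s^2\gamma^2\chi}{m}\Big)^3\gtrsim a_3\,\frac{s^2\gamma^2}{m}\cdot\frac{\chi^3}{(\chi+\ell)^2}.\tag{9}$$
If $\nu\le m^{-1/2}$, then $\gamma^2\gtrsim\ell$, and the right side is $\Omega(a_3s^2/(m\ell))$. Otherwise $\chi\gtrsim\ell$, and it is $\Omega(a_3s^2\nu)$. This covers every $\nu$, including $\nu=1$. For the sign, $a_3=1/(3\pi)$. ∎

## C Correlated Noise with an Antithetic Dither

**Proposition C.1.** *For Signum or Muon and every integer $N\ge2$, some $\beta$ with finitely many nonzero entries has*
$$\mathcal E(\beta)\le\frac{C}{a_1}\cdot\frac{s^2\ell^2}{m^2}\Big(1+NA_+(1/N)+\frac m{N^2}\Big).$$

*Proof.* **Construction:** Take $\nu=m^{-2}$. Since $S_\nu$ is continuous and positive, there is an even trigonometric polynomial $S_0$ with $S_\nu\le S_0\le2S_\nu$. Let $V=\int S_0$. By (8),
$$V\lesssim s^2\ell^2/m^2,\qquad S_0(0)\lesssim s^2\ell/m^2,\qquad \|S_0\|_\infty\lesssim s^2\ell/m.\tag{10}$$

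Choose an integer $q>\deg S_0$. Let $S_1$ be the spectral density of the dither
$$\sqrt{\frac{(N-1)V}{N}}\ \sum_{j=0}^{N-1}(-1)^j\zeta_{t-jq},$$
where $\zeta_t$ is standard white noise. By the Fejér–Riesz theorem, $S_0+S_1=|P(e^{i\omega})|^2$ for a real polynomial $P$ with no zeros in the closed unit disc. Set $B(z)=(1-bz)P(z)$.

Then $\xi_t$ is a finite moving average with spectral density $(s\gamma/m)^2(S_0+S_1)$. Since $S_0+S_1\ge S_\nu$, the identity (3) for $S_\nu$ gives $\gamma\le m/s$. The quantity $\Lambda$ is proportional to the scale of the spectral density. So it suffices to bound $\Lambda$ for $S=S_0+S_1$, which has $\sigma^2=NV$.

**Correlations:** Let $r_t$ and $r_t^0$ be the autocorrelations of $S$ and $S_0$. Then $r_0=1$,
$$r_t=\frac{r_t^0}{N}\quad(0<|t|<q),\qquad r_{jq}=(-1)^j\Big(1-\frac1N\Big)\Big(1-\frac{|j|}N\Big)_+\quad(j\ne0),$$
and all other correlations vanish. Also $f_k=\sum_tr_t^k$.

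Fix an odd $k\ge3$. The sequence $c_j=|r_{jq}|^k$, for $j\ge1$, is convex and decreases to zero. Therefore
$$2\sum_{j\ge1}(-1)^{j-1}c_j=c_1+\sum_{j\ge1}(-1)^{j-1}(c_j-c_{j+1})\ge c_1.$$
So the multiples of $q$, including zero, contribute at most
$$1-c_1=1-(1-1/N)^{2k}\le2\min(1,k/N)$$
to $f_k$. By Parseval's identity, the other lags contribute at most
$$N^{-3}\sum_t(r_t^0)^2\le N^{-3}\|S_0\|_\infty/V.$$

For $k=1$, we have $\sigma^2f_1=S_0(0)+S_1(0)\le S_0(0)+V$. Altogether,
$$\Lambda\le S_0(0)+V+\frac1{a_1}\Big(2NV A_+(1/N)+\frac{\|S_0\|_\infty}{N^2}\Big).$$
Now apply (10) and Proposition 2.1. ∎

For the sign, $NA_+(1/N)\asymp\sqrt N$. Taking $N=2\lceil m^{2/5}\rceil$ proves Theorem 2.4(b).

## D Proofs for Muon

Let $X$ be an $n\times n$ standard Gaussian matrix with singular values $\varsigma_1\le\dots\le\varsigma_n$. We use three known facts.

1. There is a constant $C_0\ge1$ such that $\mathbb P(\varsigma_j\le C_0j/\sqrt n)\ge1/2$ for all $1\le j\le n$ (Szarek, 1991; Wei, 2017).
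2. The density of $\varsigma_1$ is nonincreasing, by the explicit formula of Edelman (1988). With fact 1, this gives $\mathbb P(\varsigma_1\le x/\sqrt n)\ge x/(2C_0)$ for $0\le x\le C_0$.
3. The empirical law of $\varsigma_j/\sqrt n$ converges, with all moments, to the quarter-circle law $\frac1\pi\sqrt{4-x^2}\,dx$ on $[0,2]$.

**Lemma D.1.** *For every $n$ and $0<\varepsilon\le1$, we have $a_1\ge1/3$ and $A_-(\varepsilon)\ge c\varepsilon$.*

*Proof.* **Preliminary bounds:** Let $\Gamma$ be a $j\times j$ standard Gaussian matrix. A uniformly chosen singular value of $\Gamma$ has second moment $j$ and fourth moment $j(2j+1)$. By Hölder's inequality, its mean $\kappa_j$ satisfies $\kappa_j^2\ge j/3$. In particular, $a_1=\kappa_n^2/n\ge1/3$.

The matrix $O=\operatorname{polar}(\Gamma)$ is Haar distributed, and $\mathbb E[\Gamma\mid O]=\kappa_jO$. For any $W$ with $\|W\|_{\rm op}\le1$, Jensen's inequality gives
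$$\mathbb Ee^{x\operatorname{Tr}(OW)}\le\mathbb Ee^{x\operatorname{Tr}(\Gamma W)/\kappa_j}\le e^{3x^2/2}.\tag{11}$$

**Perturbing the small singular values:** Let $r=1-\varepsilon$ and $M=rX+\sqrt{1-r^2}\,Y$, where $Y$ is an independent copy of $X$. Since $1-r^k\le\min(1,k\varepsilon)$,
$$\varepsilon^2+A_-(\varepsilon)\ge\sum_ka_k(1-r^k)^2=\frac1n\mathbb E\big\|\operatorname{polar}(X)-\mathbb E[\operatorname{polar}(M)\mid X]\big\|_F^2.\tag{12}$$

Condition on $X$. Let $U,V\in\mathbb R^{n\times j}$ hold the singular vectors of $\varsigma_1,\dots,\varsigma_j$. Put $\mathcal T(M)=\operatorname{Tr}(U^\top\operatorname{polar}(M)V)$, so that $\mathcal T(X)=j$.

Let $M_0$ be defined like $M$, after setting these $j$ singular values of $X$ to zero. Its law is invariant under left multiplication by orthogonal maps of the column space of $U$. So $\mathcal T(M_0)$ obeys the bound (11).

The KL divergence of the law of $M$ from that of $M_0$ is at most $j\varsigma_j^2/(2\varepsilon)$. The variational formula for the KL divergence then gives
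$$\mathbb E[\mathcal T(M)\mid X]\le\varsigma_j\sqrt{3j/\varepsilon}.$$
This is at most $j/2$ when $\varsigma_j^2\le j\varepsilon/12$. On that event, Cauchy–Schwarz shows that the squared Frobenius norm in (12) is at least $j/4$. Thus
$$\varepsilon^2+A_-(\varepsilon)\ge\frac{j}{4n}\,\mathbb P\big(\varsigma_j^2\le j\varepsilon/12\big).$$

If $n\varepsilon\ge12C_0^2$, take $j=\lfloor n\varepsilon/(12C_0^2)\rfloor$ and use fact 1. Otherwise take $j=1$ and use fact 2. In both cases the right side is at least $c\varepsilon$. So $A_-(\varepsilon)\ge c\varepsilon/2$ for $\varepsilon\le c/2$. Larger $\varepsilon$ follow because $A_-$ is nondecreasing. ∎

**Lemma D.2.** *As $n\to\infty$, we have $\liminf a_3\ge(16/(15\pi))^2$. For fixed $\varepsilon\le1/2$, we have $\limsup A_+(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$.*

*Proof.* Let $Q=XX^\top X-(2n+1)X$. By symmetry, its linear Hermite component is a multiple of $X$. This multiple is zero because $\mathbb E\langle Q,X\rangle=0$. So $Q$ has pure Hermite degree three, and
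$$n^2a_3\ge\frac{(\mathbb E\langle\psi(X),Q\rangle)^2}{\mathbb E\|Q\|_F^2}.$$
Under the quarter-circle law, $x^3-2x$ has mean $-16/(15\pi)$ and second moment $1$. Fact 3 gives the first claim.

For the second claim, let $x_i=\varsigma_i/\sqrt n$ and $g(x)=x/\sqrt{x^2+\varepsilon^2}$. Define
$$\psi_\varepsilon(X)=X(X^\top X/n+\varepsilon^2I)^{-1/2}.$$
By fact 3,
$$n^{-2}\,\mathbb E\|\psi-\psi_\varepsilon\|_F^2=n^{-1}\sum_i\mathbb E(1-g(x_i))^2\le C\varepsilon+o(1).$$

The Jacobian of $\psi_\varepsilon$ is symmetric. Its eigenvalues are $g'(x_i)$ and $(g(x_i)\pm g(x_j))/(x_i\pm x_j)$ for $i<j$. Since $g$ is concave and increasing on $[0,\infty)$, each is at most $2/\max(x_i,x_j,\varepsilon)$. By fact 3 again,
$$n^{-2}\,\mathbb E\|\nabla\psi_\varepsilon\|_F^2\le C\log(1/\varepsilon)+o(1).$$
The left side is the sum over $k$ of $k$ times the degree-$k$ Hermite weight of $\psi_\varepsilon$. Now write $\psi=\psi_\varepsilon+(\psi-\psi_\varepsilon)$. Bound $\min(1,k\varepsilon)$ by $k\varepsilon$ for the first summand and by $1$ for the second. ∎

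**Proof of Theorem 3.1:** Part (a) follows from Corollary B.2 with $x_t=\alpha_t$ and Lemma D.1, since $\alpha_t^2p_t\ge s^2/m^2$.

The same two results give $\Lambda\ge c\,\sigma^2p=c\,s^2/m^2$. For independent noise with $m=1$, we have $\Lambda=s^2/a_1\le3s^2$. Proposition 2.1 then gives part (b).

For part (c), apply Proposition C.1 with $N=2\lceil\sqrt m\rceil$. By Lemma D.2, $NA_+(1/N)\le C\ell$ for all large $n$, which gives the upper bound. The same lemma bounds $a_3$ below, so (9) gives the remaining claims. ∎
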